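\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\agt}{\mathcal{A}}
\newcommand{\tsk}{\mathcal{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eF}{\mathsf{F}}
\newcommand{\eS}{\mathsf{S}}
\newcommand{\eM}{\mathsf{M}}
\newcommand{\eN}{\mathsf{N}}
\newcommand{\ra}{\mathsf{a}}
\newcommand{\rc}{\mathsf{c}}
\newcommand{\cnt}[1]{\langle #1\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dep}{dep}

\begin{document}
\title{Distributed Task Allocation by Finite-State Agents on Directed Networks of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
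\maketitle

\begin{abstract}
We show that identical deterministic agents can allocate tasks over any strongly connected directed network with no identifiers, no round counter and no bound on the diameter. The agents work in synchronous rounds and must be able to keep pointers to incoming links. Apart from these pointers, their memory is independent of the network. The key step is a protocol that tracks the maximum of $B$-bit inputs with $B+11$ bits and one pointer per agent. From every initial state, it is correct $24n$ rounds after the inputs of the $n$ agents stop changing. It exposes cycles of outdated information by running an aperiodic tiling along one-way links. With converging reward estimates, it reaches a Nash equilibrium of the allocation game of Mandal, Khajenejad and Mart\'inez in finite time, provided that nonzero reward gaps exceed two quantization steps. An extension finds the optimal allocation under capacity constraints when that allocation is unique by a corresponding margin. Conversely, suppose that agents see only the set of their neighbors' states, have $K$ states, and share a clock of period $T$. Then they can allocate a task from every initial state on all networks of diameter at most $d$ only if $KT\ge d/3$. For three reward levels and $T\le d$, this is tight up to a constant factor.
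\end{abstract}

\section{Introduction}
Many distributed task allocation methods rest on one operation: for each task, the agents agree on the largest reward that any of them can obtain. This is easy when rewards are fixed. When they are learned online, an estimate that was once the largest may be revised downward, and the network has to forget it. The old value can survive on a cycle of agents, each of which keeps hearing it from its predecessor. To any one of them, this looks like a correct value arriving from far away. The usual remedies are periodic resets, hop counters and identifiers. Each ties the design of an agent to the size of its network. We ask whether this dependence is necessary when links are one-way, so that an agent cannot query the neighbor it listens to.

\paragraph{Literature review}
Agreement on maxima is the basis of consensus-based auctions~\cite{CBH}, while the Hungarian method~\cite{Kuhn} has a distributed version that keeps track of agent identities~\cite{CNRE}. Our starting point is the work of Mandal, Khajenejad and Mart\'inez~\cite{MKM}. They introduce a weight game whose Nash equilibria (NE) give each task to its best agents. Their d-PBRAG algorithm approaches these equilibria on a directed network, without identities and with rewards known only in the limit. It resets all agents together every $T>2d+1$ rounds, where $d$ bounds the diameter, so it needs such a bound and a shared clock. Limits on the number of tasks per agent are left there as future work. The exact dynamic max-consensus protocol of~\cite{DFG} also takes a diameter bound as an input.

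The closest finite-memory results use two-way links. Hendrickx, Olshevsky and Tsitsiklis~\cite{HOT} track a maximum with memory independent of the network size, on bidirectional networks with a prescribed initial state. Itkis and Levin~\cite{IL94,IL05} show that finite automata with pointers can recover from arbitrary states on undirected networks, even asynchronously. Blin, Petit and Tixeuil~\cite{BPT} build a spanning tree from arbitrary states in constant memory, given a distinguished root. For one-way links, constant-memory recovery is known on synchronous rings~\cite{MOY}. On general directed networks, Afek and Bremler~\cite{AB} recover in $O(n)$ rounds without knowing $n$, but they use identifiers and distances. The universal algorithms of~\cite{DV} for anonymous networks also use memory that grows with $n$.

\paragraph{Contributions}
Our main result, Theorem~\ref{th:track}, is a deterministic max-tracking protocol for synchronous, strongly connected directed networks. Each agent stores one input value, eleven more bits, and a pointer to an incoming link. The protocol recovers from every state in $24n$ rounds, which is the optimal order in $n$. To our knowledge, no earlier protocol recovers on all such networks with memory that depends only on the in-degree and the input alphabet, whatever its running time.

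We use it to remove the clock and the diameter bound from~\cite{MKM}, at the price of pointers and a fixed reward resolution (Theorem~\ref{th:ne}). We also solve the capacity-constrained problem when its optimum is unique by a margin set by that resolution (Theorem~\ref{th:cap}). Finally, Theorem~\ref{th:lower} determines the trade-off between memory and reset period for agents that see only the set of their neighbors' states, as in max-consensus. In that class, no finite automaton recovers on all networks.

Several ideas are borrowed. Breaking cycles with a hierarchical aperiodic sequence is due to Itkis and Levin, whose sign sequence~\cite{IL05} also appears here. Our space-time pattern and its halving argument are in the style of the tilings of Robinson~\cite{Rob} and of Socolar and Taylor~\cite{ST}. Kari~\cite{Kari} ran deterministic aperiodic tilings as cellular automata. Erasing information faster than it spreads is used in~\cite{HOT,AB}. Our contribution to these techniques is a pattern that needs only one-way communication, grows from a constant source, admits new agents while it runs, and fails on every cycle in linear time.

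\section{Preliminaries}
\subsection{Notations}
We write $[x]_0^1:=\max\{0,\min\{x,1\}\}$. For $k\in\Z$, $\lambda(k)$ is the largest power of two dividing $k$, with $\lambda(0):=\infty$ and $x/\infty:=0$. For an integer $x\ge0$, $\pi(x)$ is the least power of two exceeding $x$. We count $1$ as a power of two.

A \emph{counter} takes values in $\{0,1,2,3,4\}$. Its successor map $k\mapsto k^+$ is $0\mapsto1\mapsto2\mapsto3\mapsto4\mapsto1$. Let $\cnt{k}$ be the result of applying this map $k$ times to $0$. Thus $\cnt{k}\equiv k\pmod 4$, and $\cnt{k}=0$ only for $k=0$.

\subsection{Graphs and protocols}
The agents $\agt=\{1,\dots,n\}$, $n\ge2$, are the nodes of a directed graph. Agent $i$ hears its in-neighbors $\mathcal N_i$. The diameter is the largest distance from one node to another.

In round $t$, each agent broadcasts a message that depends on its state. It then uses its state, its input and the messages it hears to compute its output at time $t$ and its state at time $t+1$. All agents follow the same deterministic rule. Except in Section~\ref{sec:lower}, the rule does not depend on $t$.

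A \emph{pointer} is a register that designates one incoming link. The agent sees which message arrives on that link, and it can move the pointer to a link on which it hears a suitable message. Our results hold however that link is chosen. With a private numbering of the links, a pointer takes $\lceil\log_2|\mathcal N_i|\rceil$ bits. Pointers are never transmitted, and agents know nothing about who hears them.

\section{Problem Formulation}
Let $\tsk=\{1,\dots,m\}$ be the set of tasks. Agent $i$ has a reward $f_i(q)\in[0,1]$ for task $q$ and a capacity $k_i\in\{1,\dots,m\}$, where $\sum_ik_i\ge m$. A partition $(\mathcal V_1,\dots,\mathcal V_n)$ of $\tsk$ is \emph{feasible} if $|\mathcal V_i|\le k_i$ for all $i$. It is \emph{optimal} if it maximizes
\begin{equation*}
J:=\sum_{i\in\agt}\sum_{q\in\mathcal V_i}f_i(q)
\end{equation*}
among feasible partitions. In the weight game $\mathscr G_W$, agent $i$ chooses weights $w_i^q\in[0,1]$ with $\sum_qw_i^q\le k_i$, and receives
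\begin{equation*}
U_i(\W):=\sum_{q\in\tsk}\Big[f_i(q)-\max_{j\ne i}f_j(q)w_j^q\Big]w_i^q .
\end{equation*}
Agent $i$ \emph{claims} $q$ if $w_i^q=1$. It is \emph{dominating} for $q$ if $f_i(q)=\max_jf_j(q)$.

The setting of~\cite{MKM} is the \emph{unconstrained} one, where every $k_i=m$. By~\cite[Lemma~4.2]{MKM}, $\W$ is then a NE whenever each task is claimed by a dominating agent and has weight zero at all non-dominating agents. As in~\cite{MKM}, the agents follow the protocol and only have estimates of their rewards.

\begin{assume}[Information and communication]\label{as:main}
Agent $i$ knows $k_i$ and observes sequences $z_i^q(t)\to f_i(q)$, whose rates of convergence are unknown. From some time on, the graph is fixed and strongly connected.
\end{assume}

\begin{problem}\label{prob}
For arbitrary initial states, find
\begin{enumerate}
\item a protocol that tracks a maximum with memory that is independent of the network, apart from pointers;
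\item protocols of the same kind that reach a NE and an optimal partition under Assumption~\ref{as:main};
\item the memory and clock period needed by agents that see only the set of their neighbors' states.
\end{enumerate}
\end{problem}

\section{On Telling Chains from Cycles}\label{sec:cells}
We first build a small automaton, called a cell, that reads one predecessor. A chain of cells can run forever behind a constant source, but a ring of cells cannot.

\begin{define}[Cell]\label{def:cell}
A \emph{cell} stores a parity $e\in\{0,1\}$, a sign $\sigma\in\{1,3\}$, three counters $a,c,\bar c$, and a position in a cyclic \emph{schedule}. The schedule is $\eF\eS$ if $e=1$, and $\eF\eM\eS\eM$ if $e=0$. The cell \emph{shows} the triple $(e,a,\bar c)$. On reading a triple $(e',a',c')$ with $e'\ne e$, it executes one of the following events.
\begin{center}
\begin{tabular}{c|l|c}
Event & Condition & New $(a,c)$\\\hline
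$\eF$ & scheduled, $(a')^+=\sigma$ & $(\sigma,c')$\\
$\eS$ & scheduled, $(c')^+=\sigma$, & $(a',\sigma)$\\
 & and $a'=0$ if $c'=0$ & \\
$\eM$ & scheduled, $a'=c'=1$ & $(2,2)$\\
$\eN$ & $e=0$, $a'=c'=3$ & $(4,4)$
\end{tabular}
\end{center}
Every event copies the old $c$ to $\bar c$. The events $\eF,\eS,\eM$ advance the schedule, and $\eN$ does not. If $e'=e$ or no condition holds, the cell \emph{fails}.

A triple with $a'$ even and $c'=0$ is an \emph{offer}. The cell \emph{created} from it has $e=1-e'$, $\sigma=a=(a')^+$, $c=0$ and $\bar c=1$, and its schedule is just past $\eF$. A \emph{root} has $e=a=c=\bar c=0$ at all times.
\end{define}

At most one condition can hold, so cells are deterministic. A cell has $1500$ states. Its event at time $t$ uses the predecessor's values $a(t-1)$ and $c(t-2)$. We therefore call $a$ the \emph{fast} counter and $c$ the \emph{slow} counter.

The intended counter values at distance $x\ge0$ from a root are given, for $\theta\in\Z$, by
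\begin{equation}\label{eq:ref}
\begin{aligned}
\ra(x,\theta)&:=\big\langle\lfloor x/\lambda(\theta-x)\rfloor\big\rangle,\\
\rc(x,\theta)&:=\big\langle\lfloor x/\lambda(\theta-2x)\rfloor\big\rangle .
\end{aligned}
\end{equation}
A cell or root is \emph{$(x,s)$-regular} if its parity is $x\bmod2$, it never fails after time $s$, and its counters $(a,c)$ at each time $t\ge s$ are given by~\eqref{eq:ref} with $\theta=t-s+2x$. A root is $(0,s)$-regular for every $s$.

\begin{lemma}[Propagation of regularity]\label{lem:regular}
Let $x\ge1$, and let $p$ be an $(x-1,s)$-regular cell or root.
\begin{enumerate}
\item The times $s'\ge s$ at which $p$ has $c=0$ are those with $s'\equiv s\pmod{\pi(x-1)}$. For each of them, $p$ is $(x-1,s')$-regular.
\item At time $s+1$, $p$ shows an offer. A cell that is created from it at time $s+2$, and keeps reading $p$, is $(x,s+2)$-regular.
\item Let a cell in an arbitrary state read $p$ from time $s+1$ on. Then it fails in its first step, or it is $(x,s+2)$-regular, or $x$ is a power of two and the cell is $(x,s+2+x)$-regular.
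\end{enumerate}
\end{lemma}
\begin{proof}
The functions in~\eqref{eq:ref} have period $\pi(x)$ in $\theta$. Also, $\rc(x,\theta)=0$ exactly when $\pi(x)$ divides $\theta-2x$. Applying these facts to $x-1$ gives 1).

Write $x=gu$, where $g=\lambda(x)$ and $u$ is odd, and put $\theta=t-s+2x-2$. For $t\ge s+2$, the event at time $t$ of a cell reading $p$ uses
\begin{align*}
a'&=\ra(x-1,\theta-1)=\big\langle\lfloor (x-1)/\lambda(\theta-x)\rfloor\big\rangle,\\
c'&=\rc(x-1,\theta-2)=\big\langle\lfloor (x-1)/\lambda(\theta-2x)\rfloor\big\rangle .
\end{align*}
To produce~\eqref{eq:ref}, the cell must increment the fast counter exactly when $\lambda(\theta-x)\le g$, and the slow counter exactly when $\lambda(\theta-2x)\le g$. There are three cases.

\emph{Case (i):} $\theta\equiv0\pmod{2g}$. Then $\lambda(\theta-x)=g<\lambda(\theta-2x)$ and $a'=\cnt{u-1}$. The required update is $\eF$ with sign $\cnt{u}$.

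\emph{Case (ii):} $\theta\equiv g\pmod{2g}$. Then $\lambda(\theta-2x)=g<\lambda(\theta-x)$ and $c'=\cnt{u-1}$. If $c'=0$, then $x=g$ and hence $a'=0$. The required update is $\eS$ with sign $\cnt{u}$.

\emph{Case (iii):} $h:=\lambda(\theta)<g$. Then $x$ is even, both counters must be incremented, and $a'=c'=\cnt{x/h-1}$. This value is $1$ if $h=g/2$, and $3$ otherwise. The required update is $\eM$ or $\eN$, respectively.

For odd $x$, these events alternate between $\eF$ and $\eS$. For even $x$, the events $\eF,\eM,\eS,\eM$ occur at $\theta\equiv0,g/2,g,3g/2\pmod{2g}$, and $\eN$ occurs at all other times. They thus respect the schedule. Consequently, a cell with parity $x\bmod2$, sign $\cnt{u}$ and the matching schedule position follows~\eqref{eq:ref} forever.

At $t=s+2$ we have $\theta=2x$. This is Case~(i), with $(a',c')=(\cnt{u-1},0)$, so $p$ shows an offer at time $s+1$. The cell created from it has the required parity, sign and position. This proves 2).

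An arbitrary cell that survives this input has the required parity, and it executes $\eF$ or $\eS$. After $\eF$ it has the required sign and position too. It can execute $\eS$ only if $u=1$ and $\sigma=1$. In that case $x$ is a power of two, and the counters of $p$ have period $\pi(x-1)=x$. We may then replace $\theta$ by $\theta-x$ throughout. The cell has just executed the required event for $\theta=x$, and it reaches $\theta=2x$ after $x$ more steps. This proves 3).
\end{proof}

\begin{example}[A growing chain]
Suppose that cell $x$ is created at time $2x$ behind a root. The events, with $(a,c)$ as subscripts, begin as follows.
\begin{center}\footnotesize\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|ccccccccc}
$t$&2&3&4&5&6&7&8&9&10\\\hline
$x=1$&$\eF_{10}$&$\eS_{01}$&$\eF_{10}$&$\eS_{01}$&$\eF_{10}$&$\eS_{01}$&$\eF_{10}$&$\eS_{01}$&$\eF_{10}$\\
$x=2$&&&$\eF_{10}$&$\eM_{22}$&$\eS_{01}$&$\eM_{22}$&$\eF_{10}$&$\eM_{22}$&$\eS_{01}$\\
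$x=3$&&&&&$\eF_{30}$&$\eS_{03}$&$\eF_{31}$&$\eS_{13}$&$\eF_{30}$\\
$x=4$&&&&&&&$\eF_{10}$&$\eN_{44}$&$\eM_{22}$
\end{tabular}
\end{center}
No cell stores its distance from the root. The distance is encoded in the stream that passes through it.
\end{example}

\begin{lemma}[Every ring fails]\label{lem:ring}
Let $L$ cells in arbitrary states form a ring in which each reads the previous one. Then some cell fails within $8L$ steps.
\end{lemma}
\begin{proof}
A \emph{strip} of even period $L\ge2$ and height $H$ consists of the points $(x,t)$, where $x\in\Z$ and $t$ ranges over $H$ consecutive integers. Each column $x$ has a sign $\sigma_x\in\{1,3\}$. Each point has an event, and input and output pairs (fast, slow) in $\Z_4^2$. These data are $L$-periodic in $x$ and satisfy three conditions.
\begin{itemize}
\item[(S1)] The fast output at $(x,t)$ is the fast input at $(x+1,t+1)$, and the slow output is the slow input at $(x+1,t+2)$, whenever those points exist.
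\item[(S2)] Event $\eF$ maps $(\sigma_x-1,c)$ to $(\sigma_x,c)$, and $\eS$ maps $(a,\sigma_x-1)$ to $(a,\sigma_x)$. Event $\eM$ maps $(1,1)$ to $(2,2)$, and $\eN$ maps $(3,3)$ to $(0,0)$.
\item[(S3)] Odd columns alternate between $\eF$ and $\eS$. Even columns follow the cyclic word $\eF\eM\eS\eM$ once the events $\eN$ are deleted.
\end{itemize}
If the ring survives $H\ge1$ steps, its parities alternate. Unrolling it and reducing the counters modulo $4$ then gives a strip. It suffices to show that every strip has $H+7<8L$. Take a counterexample of least period, so that $H\ge9$. Number its times $1,\dots,H$, and let $I:=\{3,\dots,H-2\}$.

\emph{Step 1: even columns.} For odd $x$, let the \emph{phase} $\phi_x\in\Z_2$ be the parity of the times at which $\eF$ occurs. Let $x$ be even and $t\in I$.

If $t\not\equiv\phi_{x-1}$, then $(x-1,t-1)$ has event $\eF$ and $(x-1,t-2)$ has event $\eS$. Both inputs at $(x,t)$ equal the odd number $\sigma_{x-1}$. By (S2),
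\begin{equation}\label{eq:left}
(x,t)\text{ has }\eM\text{ if }\sigma_{x-1}=1,\text{ and }\eN\text{ if }\sigma_{x-1}=3 .
\end{equation}
If $t\not\equiv\phi_{x+1}$, then $(x+1,t+1)$ has event $\eF$ and $(x+1,t+2)$ has event $\eS$. Both outputs at $(x,t)$ equal the even number $\sigma_{x+1}-1$. By (S2),
\begin{equation}\label{eq:right}
(x,t)\text{ has }\eM\text{ if }\sigma_{x+1}=3,\text{ and }\eN\text{ if }\sigma_{x+1}=1 .
\end{equation}
When $\phi_{x-1}=\phi_{x+1}$, comparing~\eqref{eq:left} and~\eqref{eq:right} gives $\sigma_{x-1}\ne\sigma_{x+1}$.

When $\phi_{x-1}\ne\phi_{x+1}$, call $x$ a \emph{fault}. On $I$, a fault has only the events $\eM$ and $\eN$, and its event depends only on the parity of $t$. Since $|I|\ge5$, an $\eM$ would be repeated with no $\eF$ or $\eS$ in between, contrary to (S3). Hence a fault has $\eN$ throughout $I$, with $\sigma_{x-1}=3$ and $\sigma_{x+1}=1$.

\emph{Step 2: removing faults.} Restrict the strip to $I$. If there are faults, take two consecutive ones $x<x'\le x+L$, and repeat the columns $x+1,\dots,x'$ periodically. Columns $x$ and $x'$ both output $(0,0)$ throughout $I$, so the result is a strip.

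In either case, we now have a strip on $I$ of period $L'\le L$ with the following properties. Its odd columns share one phase $\phi$, their signs alternate, and~\eqref{eq:left} holds for all even $x$ and $t\not\equiv\phi$. In particular, $4$ divides $L'$. After a shift by two columns if needed, $\sigma_1=1$.

\emph{Step 3: halving.} Keep the points with $x$ even, $t\equiv\phi$ and $4\le t\le H-3$. Give them the coordinates $(x/2,\lfloor t/2\rfloor)$. Condition (S2) is inherited.

The fast output of a kept point $(x,t)$ passes unchanged through the event $\eS$ at $(x+1,t+1)$ and enters $(x+2,t+2)$. Its slow output passes unchanged through the event $\eF$ at $(x+1,t+2)$ and enters $(x+2,t+4)$. This is (S1) in the new coordinates.

If $x\equiv2\pmod4$, then by~\eqref{eq:left} each kept event lies between two events $\eM$. The kept events therefore alternate between $\eF$ and $\eS$. If $x\equiv0\pmod4$, only events $\eN$ have been removed between kept points. Thus (S3) holds too.

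We have obtained a strip of even period $L'/2\le L/2$ and height $H'\ge(H-7)/2$. It satisfies $H'+7\ge(H+7)/2\ge8(L'/2)$, which contradicts minimality.
\end{proof}

\section{Finite-State Tracking of the Maximum}\label{sec:track}
We now solve Problem~\ref{prob}(1). Agent $i$ has an input $y_i(t)$ in a totally ordered set with at most $2^B$ elements. It is either \emph{idle} or \emph{active}. An active agent holds a value from the input set, and it is either a \emph{root} or \emph{linked}. A linked agent also has a pointer and a cell. An active agent broadcasts its value and the triple that it shows. An idle agent only announces that it is idle.

The output $\mu_i(t)$ is the maximum of $y_i(t)$ and the values of the active in-neighbors of $i$. The next state is given by the first rule that applies.
\begin{itemize}
\item[(R1)] If $\mu_i=y_i$, become a root with value $y_i$.
\item[(R2)] If linked with value $\mu_i$, if the pointed neighbor is active with that value, and if the cell does not fail on that neighbor's triple, stay linked and update the cell.
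\item[(R3)] If idle, and if an in-neighbor with value $\mu_i$ shows an offer, become linked with value $\mu_i$. Point to that neighbor and create a cell from its offer.
\item[(R4)] Become idle.
\end{itemize}
We call this protocol a \emph{tracker}.

\begin{theorem}[Tracking from every state]\label{th:track}
A tracker uses $B+11$ bits and one pointer per agent, and messages of $B+6$ bits. Suppose that from time $t_0$ on, the inputs are constant and the graph is fixed and strongly connected. Let $y^*:=\max_iy_i$. Then, whatever the states at time $t_0$, the following hold for all $t\ge t_0+24n$:
\begin{enumerate}
\item $\mu_i(t)=y^*$ for every $i\in\agt$;
\item the roots are exactly the agents with $y_i=y^*$;
\item all other agents are linked, and their pointers form a fixed forest leading to the roots.
\end{enumerate}
\end{theorem}

The proof follows the history of each value. From time $t_0+1$ on, a root $i$ has value $y_i$, and a linked agent $i$ has a value above $y_i$. Choose any time after $t_0$ and rename it $0$.

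A \emph{life} is an agent together with a maximal interval of times $t\ge0$ during which it is active with one fixed value. The agent is either a root throughout the life, or linked with a fixed pointer. The \emph{birth} $\beta$ of a life is its first time, except that we put $\beta=-1$ for lives present at time $0$.

The \emph{parent} of a linked life is the life of the pointed neighbor at time $\max\{\beta-1,0\}$, provided that this life exists and has the same value. The rules give two facts.
\begin{itemize}
\item[(L1)] If a linked life is alive at time $t\ge1$, then its parent exists and is alive at time $t-1$.
\item[(L2)] If a linked life has birth $\beta\ge1$, then its children have births at least $\beta+2$.
\end{itemize}
The second fact holds because a newly created cell has $\bar c=1$, so it shows no offer at its birth. The \emph{depth} of a life is the number of parent steps from it to a root life, if such a life is reached.

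\begin{lemma}[Surviving values come from roots]\label{lem:ancestry}
Under the hypotheses of Theorem~\ref{th:track}, every life that is alive at a time $t\ge10n$ has depth at most $2n$.
\end{lemma}
\begin{proof}
Otherwise, (L1) gives linked lives $\ell_0,\dots,\ell_{2n}$ such that $\ell_{k+1}$ is the parent of $\ell_k$, and $\ell_k$ is alive at time $t-k$. Two of $\ell_n,\dots,\ell_{2n}$ belong to the same agent. Call them $\ell_r$ and $\ell_{r+L}$, with $L\ge1$ least. Then $L\le n\le r$.

If these lives differ, $\ell_r$ was born after time $t-r-L\ge0$. By (L2), $\ell_0$ was born after time $t-r-L+2r\ge t$. This is impossible.

If they coincide, then $\ell_r,\dots,\ell_{r+L-1}$ form a cycle of parents. By (L2), none of them has a positive birth, so all are alive throughout $\{0,\dots,t-2n\}$. Their cells form a ring that survives $t-2n\ge8L$ steps, contrary to Lemma~\ref{lem:ring}.
\end{proof}

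\begin{proof}[Proof of Theorem~\ref{th:track}]
Apart from its value and pointer, an agent has $1502$ states and at most $51$ messages. This gives the bit counts.

\emph{Step 1: false values disappear.} Apply Lemma~\ref{lem:ancestry} with origin $t_0+1$. No root has a value above $y^*$, so no agent has such a value from time $t_0+10n+1$ on. By (R1), the agents with input $y^*$ are roots from time $t_0+10n+2$ on.

Take this last time as the new origin, and consider only lives of value $y^*$. The root lives among them are present at time $0$ and never end. A linked one ends only if its parent is missing or has ended, or if its cell fails.

\emph{Step 2: surviving lives become regular.} Put $D_x:=2x-1+\sum_{2^j\le x}2^j$, with the sum over $j\ge0$. Then $D_0=-1$ and $D_x<4x$. We claim that a life of depth $x$ and birth $\beta$ satisfies one of the following:
\begin{itemize}
\item[(a)] it is not alive at any time $t\ge D_x$;
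\item[(b)] it never ends, and it is $(x,s)$-regular for some $s$ with $\beta\le s\le\max\{\beta,D_x\}$.
\end{itemize}
Roots satisfy (b) with $s=-1$. Let $x\ge1$ and assume the claim for the parent, whose birth is $\beta'$. If the parent satisfies (a), so does the child, by (L1). Otherwise, let the parent be $(x-1,s')$-regular as in (b).

Suppose first that $\beta\ge s'+2$. The child was created from an offer, so the parent had $c=0$ at time $\beta-2$. Parts 1) and 2) of Lemma~\ref{lem:regular} give (b) with $s=\beta$.

Suppose next that $\beta\le s'+1$. Then $s'\le D_{x-1}$. Indeed, otherwise $s'=\beta'\ge1$, the parent is linked, and (L2) gives $\beta\ge s'+2$. If the child is not alive at time $s'+2\le D_x$, it satisfies (a). If it is alive, part 3) of Lemma~\ref{lem:regular} gives (b), because $D_x-D_{x-1}$ equals $2+x$ when $x$ is a power of two and $2$ otherwise. The claim follows.

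Now take a life that is alive at some time $t\ge10n$. Its depth satisfies $x\le2n$ by Lemma~\ref{lem:ancestry}, so $D_x<8n$ and (b) holds. By (L1), its ancestors never end either. They therefore belong to distinct agents, and $x<n$. If the life was born after time $10n$, it is regular from its birth.

\emph{Step 3: every agent joins.} Take a shortest path $i_0,\dots,i_k$ from an agent with input $y^*$ to any agent. Let $i_r$ be the last agent on it that has value $y^*$ at time $10n$. Its depth $x$ has $\pi(x)\le2n$. By Lemma~\ref{lem:regular}, part 1), it is regular from some time $s_r$ with $10n\le s_r<12n$.

Suppose that $i_h$, with $r\le h<k$, is regular from time $s_h\ge10n$. Then $i_{h+1}$ hears $y^*$ at time $s_h$. At time $s_h+1$ it is therefore idle or has value $y^*$. If it is idle, it sees an offer from $i_h$ and applies (R3). Hence $i_{h+1}$ begins a life of value $y^*$ at some time $s_{h+1}$ with $10n<s_{h+1}\le s_h+2$. By Step~2, this life is regular from $s_{h+1}$.

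By induction, at time $14n-3$ every agent is in a life of value $y^*$ that never ends and has finite depth. In the original time scale, this is time $t_0+24n-1$. All three statements follow.
\end{proof}

\begin{remark}[On running time and aperiodicity]
On a directed ring, a change of input needs $n-1$ rounds to affect every agent. Linear time is thus unavoidable.

The internal states cannot settle into bounded periods either. Suppose that a $K$-state protocol tracks binary maxima on all directed rings from every state. Run it on a ring with exactly one input $1$, and let $p$ be the eventual period. If $K^p<n-1$, two agents with input $0$ have the same periodic trajectory. Take the stretch of input-$0$ agents that starts just after the first and ends with the second. Two copies of it close into a ring that outputs $1$ forever although all inputs are $0$. Hence $K^p\ge n-1$. The case $p=1$ is the familiar obstruction to silent stabilization~\cite{DGS}.
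\end{remark}

\section{Distributed Task Allocation}\label{sec:alloc}
We turn to Problem~\ref{prob}(2). Fix $B\ge1$ and let $\rho:=2^B-1$. Agent $i$ keeps a \emph{level} $y_i^q\in\{0,\dots,\rho\}$ for each task and updates it with hysteresis. The level is left unchanged if
\begin{equation}\label{eq:hyst}
\big|\rho\,[z_i^q(t)]_0^1-y_i^q(t)\big|\le1 .
\end{equation}
Otherwise it is set to an integer nearest to $\rho\,[z_i^q(t)]_0^1$.

\begin{lemma}[Levels settle]\label{lem:levels}
Under Assumption~\ref{as:main}, each level is eventually constant, and its final value satisfies $|y_i^q/\rho-f_i(q)|\le1/\rho$.
\end{lemma}
\begin{proof}
From some time on, $|z_i^q(t)-f_i(q)|\le1/(4\rho)$. After one further change of level, the left side of~\eqref{eq:hyst} stays at most $1/2+1/2$, so there is no other change. Taking the limit in~\eqref{eq:hyst} gives the bound.
\end{proof}

Let $t_0$ be a time from which all levels and the graph are constant. The agents do not know $t_0$. In the unconstrained problem, they run one tracker per task $q$, with inputs $y_i^q$. Agent $i$ sets $w_i^q=1$ if it is a root of that tracker, and $w_i^q=0$ otherwise.

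\begin{theorem}[Finite-state agents reach a NE]\label{th:ne}
Let Assumption~\ref{as:main} hold and let every $k_i=m$. For each task, the above protocol uses $2B+11$ bits, one pointer, and messages of $B+6$ bits. From every initial state, $\W(t)$ is constant for $t\ge t_0+24n$, and its final value has these properties.
\begin{enumerate}
\item Every task is claimed, and each claimant's reward is within $2/\rho$ of the largest reward for that task.
\item If $f_i(q)<\max_jf_j(q)-2/\rho$ whenever $i$ is not dominating for $q$, then $\W$ is a NE. If dominating agents are also unique, the claims form the optimal partition.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:track}, the final claimants of $q$ are the maximizers of $y_i^q$. Lemma~\ref{lem:levels} gives 1). Under the gap condition, every claimant is dominating and all other weights are zero, which gives 2).
\end{proof}

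\begin{remark}[On the resolution]
Some condition on gaps is necessary. Consider one task and two agents that hear each other. A finite automaton has only finitely many possible transition maps and claiming rules. Two different constant rewards must therefore induce the same ones. Agents with those rewards and equal initial states claim the task at the same times, so they cannot settle on the better agent.
\end{remark}

Next we allow general capacities. The \emph{type} of agent $i$ is $\vartheta_i:=(y_i^1,\dots,y_i^m,k_i)$. For a set $\mathcal B$ of types, let $J_r(\mathcal B)$ be the largest total level obtained by assigning tasks $1,\dots,r$ to a team with one agent of each type in $\mathcal B$. Its value is $-\infty$ if the capacities do not suffice.

The agents run $m$ trackers, whose values are lexicographically ordered pairs of a total level and a type. Let $\mathcal B_{i,r}$ be the set of types in the current outputs of the first $r$ trackers at agent $i$, with $\mathcal B_{i,0}=\varnothing$. The input of agent $i$ to tracker $r$ is
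\begin{equation*}
\big(J_r(\mathcal B_{i,r-1}\cup\{\vartheta_i\}),\ \vartheta_i\big).
\end{equation*}
Agent $i$ computes an assignment attaining $J_m(\mathcal B_{i,m})$, with a fixed rule for ties, and claims the tasks given to its type. It claims nothing if its type is absent or no assignment exists. All its other weights are zero.

\begin{theorem}[Allocation under capacity constraints]\label{th:cap}
Let Assumption~\ref{as:main} hold. The above protocol uses $m$ pointers, and $O(m^2B)$ bits for states and messages. From every initial state, $\W(t)$ is constant for $t\ge t_0+24mn$, and its final value has these properties.
\begin{enumerate}
\item If the final types are pairwise distinct, the claims form a feasible partition whose value is within $2m/\rho$ of the optimum.
\item If one feasible partition exceeds all others in value by more than $2m/\rho$, the claims form that partition and $\W$ is a NE. The types need not be distinct.
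\end{enumerate}
\end{theorem}
\begin{proof}
Each tracked value has $O(mB)$ bits. By Theorem~\ref{th:track} and induction on $r$, all agents hold the same constant set $\mathcal B_r$ from time $t_0+24rn$ on. Let $\Theta$ be the set of final types.

We first show that if $J_m(\Theta)>-\infty$, then $J_r(\mathcal B_r)=J_r(\Theta)$ for all $r$. This is the augmentation step of the Hungarian method~\cite{Kuhn}. Replace each type of capacity $k$ by $k$ slots. By induction, some optimal matching $\mathcal M$ of tasks $1,\dots,r-1$ uses only slots of $\mathcal B_{r-1}$. Let $\mathcal M'$ be optimal for tasks $1,\dots,r$.

The component of task $r$ in $\mathcal M\triangle\mathcal M'$ is a path $P$ that ends at a slot unused by $\mathcal M$. The matchings $\mathcal M\triangle P$ and $\mathcal M'\triangle P$ cover the first $r$ and the first $r-1$ tasks, respectively. Their combined value equals that of $\mathcal M$ and $\mathcal M'$, so both are optimal. The first uses only one slot beyond those of $\mathcal M$. Hence some $\vartheta\in\Theta$ has $J_r(\mathcal B_{r-1}\cup\{\vartheta\})=J_r(\Theta)$, and tracker $r$ selects such a type.

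By Lemma~\ref{lem:levels}, replacing $f_i(q)$ by $y_i^q/\rho$ changes the value of any partition by at most $m/\rho$. If the types are distinct, the claims maximize the total level. This proves 1).

In 2), the optimal partition is also the unique maximizer of the total level. An agent that receives a task in it shares its type with no other agent, since swapping their bundles would give a second maximizer. Keeping one agent of each type thus preserves the unique maximizer, and repeated types receive no task. The claims therefore form the optimal partition.

Finally, $U_i$ is linear in the weights of $i$, so it suffices to check deviations to a set of at most $k_i$ tasks. The gain equals the change in $J$ when $i$ takes these tasks from their owners and abandons its other tasks. The abandoned tasks can be reassigned without loss, because rewards are nonnegative and $\sum_jk_j\ge m$. Optimality shows that the gain is not positive.
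\end{proof}

\section{Memory and Clocks without Pointers}\label{sec:lower}
It remains to solve Problem~\ref{prob}(3). Max-consensus uses only the set of values that an agent hears. We show that every protocol of this kind must pay for the diameter.

\begin{define}[Set-based protocol]
A \emph{$(K,T)$-protocol} has a state set $\Sigma$ of size $K$, common to all agents, and a shared clock $\tau=t\bmod T$. An agent with state $s$ and reward $r$, whose in-neighbors' states form the set $A\subseteq\Sigma$, moves to the state $\Phi(\tau,s,A,r)$. Whether it claims the task is a function of the same arguments.

Consider one task and constant rewards in $\{0,\frac12,1\}$ that are not all equal. The protocol is \emph{correct up to diameter $d$} if the following holds for all such rewards, all strongly connected graphs of diameter at most $d$, and all initial states. At every sufficiently late time, the task is claimed and all its claimants are dominating.
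\end{define}

\begin{theorem}[Trade-off between memory and period]\label{th:lower}
A $(K,T)$-protocol that is correct up to diameter $d$ has $KT\ge d/3$. For all integers $d,T\ge1$, there is such a protocol with $K=3(\lceil d/T\rceil+1)$.
\end{theorem}

The lower bound uses groups of agents that run through the same cycle of states out of phase. Fix a protocol and let $N:=KT$. A \emph{pattern} is a set $A\subseteq\Z_T\times\Sigma$ whose sections $A_\tau\subseteq\Sigma$ are all nonempty. For each pattern $A$ and reward $r$, fix a cycle $\Gamma_r(A)$ of the map
\begin{equation*}
(\tau,s)\mapsto\big(\tau+1,\Phi(\tau,s,A_\tau,r)\big).
\end{equation*}
This cycle, viewed as a set, is a pattern.

A \emph{circuit} from $A$ over a reward set $R$ is a sequence of patterns $P_0=A,P_1,\dots,P_l$ with
\begin{equation*}
P_h=\Gamma_{r_h}\Big(\bigcup_{g\in I_h}P_g\Big),\qquad 1\le h\le l,
\end{equation*}
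where $r_h\in R$ and $\varnothing\ne I_h\subseteq\{0,\dots,h-1\}$. Its \emph{union} is $\bigcup_hP_h$. Depths are defined by $\dep(0)=0$ and $\dep(h)=1+\min_{g\in I_h}\dep(g)$. We may append to a circuit any circuit from one of its patterns $P_g$. This adds $\dep(g)$ to the appended depths. A circuit with union $C$ is \emph{closed by $r_0$} if $P_0=\Gamma_{r_0}(C)$.

\begin{lemma}[Closed circuits are networks]\label{lem:realize}
Consider a circuit closed by $r_0$, with union $C$ and depths at most $D$. There is a strongly connected network of diameter at most $D+1$, made of groups $0,\dots,l$, with the following execution. Group $h$ has reward $r_h$, and its set of states is $(P_h)_\tau$ at all times. Each of its agents hears $\bigcup_{g\in I_h}(P_g)_\tau$ if $h\ge1$, and $C_\tau$ if $h=0$.
\end{lemma}
\begin{proof}
Give group $h$ two agents in each initial state $s\in(P_h)_0$. For $h\ge1$, let them hear all agents of the groups in $I_h$. Let each agent of group $0$ hear all other agents, including its twin. The statements about states follow by induction on time, since the update maps each section of a cycle bijectively onto the next. Every agent reaches each agent of group $0$ in at most one step. From there it reaches each agent of group $h$ in $\dep(h)$ steps.
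\end{proof}

Given $\eta\ge0$, call a circuit \emph{shallow} if
\begin{equation*}
\dep(h)\le\eta+|P_0\cup\dots\cup P_{h-1}|\quad\text{for all }h\ge1 .
\end{equation*}
Its depths are then at most $\eta+N$. For fixed $R$ and $\eta$, let $\cl(A)$ be the union of all shallow circuits from $A$. Appending one shallow circuit from $A$ to another preserves shallowness. Hence a single shallow circuit has union $\cl(A)$.

\begin{lemma}[Shrink or close]\label{lem:close}
Let $C=\cl(A)$ and $r\in R$. Then $\Gamma_r(C)\subseteq C$. Moreover, either $\cl(\Gamma_r(C))\subsetneq C$, or some shallow circuit with union $C$ is closed by $r$.
\end{lemma}
\begin{proof}
Take a shallow circuit from $A$ with union $C$. Append $Q_0:=\Gamma_r(C)$, using all earlier indices as its inputs. It has depth $1$, so the circuit stays shallow and $Q_0\subseteq C$.

Let $Q_0,Q_1,\dots$ be a shallow circuit with union $\cl(Q_0)$, and put $V_h:=Q_0\cup\dots\cup Q_h$. Append its patterns one at a time. If $V_{h-1}\subsetneq C$, the appended $Q_h$ has depth at most $1+\eta+|V_{h-1}|\le\eta+|C|$. The extended circuit from $A$ is still shallow, so $V_h\subseteq C$. Thus either all $V_h$ are proper subsets of $C$, or $V_h=C$ for some $h$. In the latter case, $Q_0,\dots,Q_h$ is the required closed circuit.
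\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that a protocol is correct up to diameter $3N+1$. We build two networks that some agents cannot tell apart.

\emph{Step 1: a network without reward $1$.} Use $R=\{0,\frac12\}$ and $\eta=0$. Given any pattern $A$, set $C_0:=\cl(A)$ and $C_{j+1}:=\cl(\Gamma_{1/2}(C_j))$ for as long as these sets decrease strictly. By Lemma~\ref{lem:close}, some $C=C_j$ with $j<N$ is the union of a shallow circuit closed by $\frac12$. Append to it $\Gamma_0(C)\subseteq C$, with all earlier indices as inputs. The result $\mathcal C(A)$ is still closed, has depths at most $N$, and involves both rewards $0$ and $\frac12$.

Now chain together the shallow circuits with unions $C_0,\dots,C_j$, followed by $\mathcal C(A)$. The first pattern of each new piece takes the whole previous piece as its inputs. These first patterns have depths $0,1,\dots,j+1\le N$. We obtain a circuit $\mathcal K(A)$ from $A$ with depths at most $2N$. It contains a copy of $\mathcal C(A)$ whose first pattern has inputs with union $C$.

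\emph{Step 2: a network with reward $1$.} Now use $R=\{0,\frac12,1\}$ and $\eta=2N$. Choose $A^*$ so that $C^*:=\cl(A^*)$ has the least possible size, and put $P^*:=\Gamma_1(C^*)$. By minimality and Lemma~\ref{lem:close}, there is a circuit from $P^*$ with union $C^*$ and depths at most $3N$.

All patterns of $\mathcal K(P^*)$ lie in $C^*$. To see this, take a shallow circuit from $A^*$ with union $C^*$, append $P^*$ at depth $1$, and then append $\mathcal K(P^*)$. The new depths are at most $1+2N\le\eta+|C^*|$, so the circuit stays shallow.

Appending $\mathcal K(P^*)$ to the circuit from $P^*$ therefore gives a circuit $\mathcal C^*$ that is closed by $1$ and has depths at most $3N$.

\emph{Step 3: contradiction.} Apply Lemma~\ref{lem:realize} to $\mathcal C(P^*)$ and to $\mathcal C^*$. Both networks have diameter at most $3N+1$, and in neither are all rewards equal. In the first network, some agent claims the task infinitely often. Its reward is at most $\frac12$. The second network contains an agent with the same reward and initial state that hears the same sets at all times. That agent also claims infinitely often, although its network has an agent with reward $1$. This contradicts correctness, so $d\le3N$.

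\emph{Step 4: the matching protocol.} Let $H:=\lceil d/T\rceil$. A state consists of a reward value and an age in $\{0,\dots,H\}$. An agent collects the pairs of its in-neighbors, adds one to their ages if $\tau=0$, and discards pairs with age above $H$. It adds its own reward with age $0$. It keeps the largest value, with the least age available for it, and claims the task if this value is its own reward.

The least age of a value above the true maximum never decreases, and it grows once per period. All such values therefore disappear. After that, an agent at distance $k\le d$ from a dominating agent eventually holds the maximum. Its age is at most the number of times $\tau=0$ in the last $k$ rounds, which is at most $H$. Hence the protocol is correct.
\end{proof}

\begin{remark}[On the scope of the bound]
With three reward values, the agreement subroutine of d-PBRAG is set-based and has a constant number of states. Theorem~\ref{th:lower} shows that no such rule can recover from all states with a period of order less than $d$. The networks in the proof may have large in-degrees, so the theorem does not cover state sets that grow with the in-degree.
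\end{remark}

\section{Conclusion and Future Work}
Synchronous agents that can keep listening to a chosen link can forget outdated rewards on any strongly connected directed network. They need only eleven extra bits and one pointer per tracked value. At a fixed reward resolution, this yields equilibria and capacity-constrained optima under the stated gap conditions, from every initial state and without knowledge of the network. Agents that see only a set of states need the product of their number of states and their clock period to grow linearly with the diameter.

Our recovery time is linear in the number of agents, and we do not know whether finite-state agents can recover in time close to the diameter. We also leave open asynchronous operation, and set-based protocols on networks of bounded in-degree.

\end{document}
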